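# PENALTY INTERIOR-POINT METHODS FOR DEGENERATE NONLINEAR PROGRAMS: THE COMPLEXITY OF REACHING SECOND-ORDER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the global convergence theorem of Benson, Sen, and Shanno [2] for a modified $\ell_1$ penalty interior-point method. We assume a known bound on the problem functions, their first two derivatives, and the Lipschitz constants of their Hessians near a level set of the constraint violation. We assume no constraint qualification, no exactness of the penalty, and no bound on the iterates. The method stops either at an approximate second-order point of the infeasibility problem, or at a point that satisfies the unscaled Karush-Kuhn-Tucker conditions to within $\epsilon$ and the weak second-order condition to within $\sqrt\epsilon$. With $n$ variables and a fixed number of constraints, it takes $O(\epsilon^{-7/4}+n\epsilon^{-3/2})$ steps and $O(\epsilon^{-3/2})$ evaluations if the penalty parameter stays bounded, which is the case under an error bound. In general, it takes $O(n\epsilon^{-7/2})$ steps and $O(\epsilon^{-7/2})$ evaluations. Each step requires one eigenvalue decomposition and at most one ordinary trust-region subproblem.

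*Key words and phrases.* interior-point methods, nonlinear programming, second-order conditions, degeneracy, worst-case complexity.

## 1. INTRODUCTION

Penalty terms are a standard way to protect an interior-point method against degenerate and infeasible nonlinear programs (NLPs), as in [2], [5], and [10]. In [2], Benson, Sen, and Shanno relax every constraint with an $\ell_1$ penalty. Their Theorem 1 shows that the resulting algorithm finds a first-order point of the NLP or of its infeasibility problem. It assumes that the primal iterates are bounded and that the penalty is exact. It does not exclude saddle points, and it does not bound the number of Newton steps.

Without constraints, the last two issues are well understood. Cubic regularization [16] finds a point with gradient at most $\epsilon$ and curvature at least $-\sqrt\epsilon$ in $O(\epsilon^{-3/2})$ evaluations, and this order is optimal [3]. The same order is reached for linear constraints in [12]. For nonlinear equality constraints under the Linear Independence Constraint Qualification (LICQ), the bound is $O(\epsilon^{-2})$ in [11] and $O(\epsilon^{-3/2})$ in [8].

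Less is known without LICQ. In [13], He, Lu, and Pong need $\tilde O(\epsilon^{-11/2})$ inner iterations for equality constraints with no constraint qualification. In [4], Cartis, Gould, and Toint bound the evaluations needed for scaled conditions of higher order, but not the cost of the subproblems. The closest work is that of Hinder and Ye [14]. Their barrier method finds an approximate Fritz John point with $O(\epsilon^{-7/4})$ trust-region subproblems. The arXiv version includes a curvature condition, but its tolerance is held fixed as $\epsilon\to0$.

The purpose of this paper is to reach the curvature tolerance $\sqrt\epsilon$ on degenerate problems. Under Assumption 1 below, and for a fixed number of constraints, our method has the following properties:

1. It needs neither bounded iterates nor exactness, and both of its outcomes are second-order points.
2. If the penalty parameter stays bounded, it takes $O(\epsilon^{-7/4}+n\epsilon^{-3/2})$ steps and the optimal order $O(\epsilon^{-3/2})$ of evaluations.
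3. In all cases, it takes $O(n\epsilon^{-7/2})$ steps.

To our knowledge, the second property gives the first bound below $\epsilon^{-2}$ on the number of tractable steps for this task with nonconvex inequality constraints and without LICQ. The price, relative to [2], is that the Hessians must be Lipschitz continuous and a bound on the data must be known.

The difficulty can be seen from a rough calculation. With barrier parameter $\mu$, a step of length $t$ along a direction of curvature $-\sqrt\mu$ gains about $\sqrt\mu\,t^2$. It also changes the constraints by about $t^2$, which costs $t^4/\mu$. The best gain is thus of order $\mu^2$. Under LICQ, a second-order correction removes the cost, but for degenerate constraints no such correction need exist. We instead add a matrix variable that absorbs the quadratic change of all the constraints exactly. Replacing products of variables by a matrix goes back to Shor [18], and reading curvature from the inertia of a primal-dual matrix is classical [9]. We minimize over the relaxation variables as in [7], and we recover multipliers from a trust-region step as in [14].

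In the next section, we describe the method. In Section 3, we prove its convergence and bound its work, first for the penalty problem and then for the NLP. In Section 4, we show that an error bound keeps the penalty parameter bounded.

## 2. A LIFTED PENALTY INTERIOR-POINT METHOD

We consider
$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\ge0, \tag{1}$$
where $x\in\mathbb R^n$, $r:\mathbb R^n\to\mathbb R^m$, and each equality is written as two inequalities. Let $A(x)$ be the Jacobian of $r$, and let
$$H(x,u)=\nabla^2f(x)-\sum_iu_i\nabla^2r_i(x),\qquad v(x)=\sum_i\max\{0,-r_i(x)\}.$$
For a penalty parameter $d$, the penalty problem of [2] is
$$\min_{y=(x,\xi)}\ f_0(y)=f(x)+d\,e^T\xi\quad\text{s.t.}\quad g(y)=\begin{bmatrix}r(x)+\xi\\ \xi\end{bmatrix}\ge0. \tag{2}$$
With $f\equiv0$ and $d=1$, we call it the *infeasibility problem*. We write $G(y)$ for the Jacobian of $g$, $w=(u,\psi)\in\mathbb R^{2m}$ for the multipliers, $W=\operatorname{diag}(w)$, and $\mathcal H(y,w)=\operatorname{diag}(H(x,u),0)$. The barrier function, minimized over $\xi$, is
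$$\varphi(x)=\min_\xi\Big\{f_0(y)-\mu\sum_j\log g_j(y)\Big\}.$$
Throughout, $e$ is a vector of ones, $e_j$ is a coordinate vector, and norms are Euclidean or spectral.

**2.1. The lifted barrier function.** Let $d\ge1$ and $0<\mu\le1/25$, and let $L\ge1$ be the constant of Assumption 1 in Section 3. Set
$$S=(1+8md)L,\qquad \kappa=\sqrt\mu/(5S),$$
and then divide $f$, $d$, and $\mu$ by $S$. In Algorithm 1, its description, and Lemmas 1–5, these symbols denote the scaled quantities. They satisfy $\mu\le\kappa\le\sqrt\mu\le1$. With $N=n+3m$ and $\alpha=1/100$, define
$$\tau=\sqrt{\frac{24\kappa}{\mu}},\qquad \sigma=\min\Big\{\frac{\alpha\mu}{\tau},\frac{\kappa^2}{64N}\Big\},\qquad \theta=\sigma\kappa,\qquad \delta=\frac\theta\mu. \tag{3}$$

The problem functions are evaluated at a *center* $\bar x$. Let $\hat g_j$ be the second-order Taylor model of $g_j$ there, with Hessian $B_j$, and let $\hat G$ be the Jacobian of $\hat g$. Let $\hat f$ be the second-order Taylor model of $f_0$ plus $\frac\kappa2\|x-\bar x\|^2$. The errors of these models do not depend on $\xi$. Put $\hat H(w)=\nabla^2\hat f-\sum_jw_jB_j$ and
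$$K(y,w)=\begin{bmatrix}\hat H(w)&\tau\hat G(y)^TW\\ \tau W\hat G(y)&-4\kappa I\end{bmatrix}.$$

The new variable is a symmetric $N\times N$ matrix $X$ with $0\prec X\prec I$, partitioned like $K$. The lifted objective and constraints are
$$\begin{aligned}F(y,X)&=\hat f(y)+\sigma\langle X_{11},\nabla^2\hat f\rangle-4\sigma\kappa\operatorname{tr}X_{22},\\ c_j(y,X)&=\hat g_j(y)+\sigma\langle X_{11},B_j\rangle-2\sigma\tau\,e_j^TX_{21}\nabla\hat g_j(y).\end{aligned}$$
They are chosen so that, for every $w$,
$$F-w^Tc=\hat f-w^T\hat g+\sigma\langle X,K(y,w)\rangle. \tag{4}$$
Let $b(X)=-\log\det(4X(I-X))$, so that $b\ge0$ and $b(I/2)=0$. The lifted barrier function and the merit function are
$$\rho(y,X)=F(y,X)-\mu\sum_j\log c_j(y,X)+\theta b(X),\qquad \Phi(x,X)=\min_\xi\rho(y,X).$$

The minimization over $\xi$ splits into $m$ scalar quadratic equations. At the minimizer, the multipliers $w_j=\mu/c_j$ satisfy $w_i+w_{m+i}=d$, so $0<w_j<d$. These multipliers are the negatives of the derivatives of the minimum value with respect to shifts in the $c_j$. Hence, changing each $c_j$ by an amount $a_j$ that is independent of $\xi$ changes $\Phi$ by at most $d\sum_j|a_j|$.

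**2.2. The steps and the algorithms.** By (4), minimizing over $X$ makes $X$ large along the negative eigenvectors of $K$. The constraints account for $2m$ such directions. Any further direction is converted into a move in $y$.

*Transfer step.* Suppose that $X$ has more than $2m$ eigenvalues that are at least $3/4$. In the span of their eigenvectors, choose $z=(p,q)$ with
$$\tau W\hat G(y)p=4\kappa q,\qquad \|z\|^2=\sigma/2. \tag{5}$$
This is possible because the first condition consists of $2m$ homogeneous linear equations. Replace $X$ by $X^+=X-zz^T/(2\sigma)$. Replace $y$ by whichever of $y\pm p$ gives the smaller value of $\rho$.

*Newton step.* Let $J$ be the derivative of $c$ at $(y,X)$. For a step $s=(p,D)$ in $(y,X)$, let
$$\zeta=WJs/\mu,\qquad \|D\|_X^2=\nabla^2b(X)[D,D].$$
We solve the trust-region problem
$$\begin{aligned}\min_s\ \ &Q(s)=\nabla\rho\cdot s+\tfrac12p^T\hat H(w)p+\tfrac\mu2\|\zeta\|^2+\tfrac\theta2\|D\|_X^2\\ \text{s.t.}\ \ &|s|_*^2=\|p\|^2/\delta^2+\|D\|_X^2+(\mu/\theta)\|\zeta\|^2\le\alpha^2.\end{aligned} \tag{6}$$
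It has a single ellipsoidal constraint and $O(N^2)$ variables. A global solution has a multiplier $\lambda\ge0$ such that $Q+\frac\lambda2|\cdot|_*^2$ is convex and is minimized at $s$, and $|s|_*=\alpha$ if $\lambda>0$ [6, Chapter 7]. It follows that $Q(s)\le-\lambda\alpha^2/2$. The new multiplier estimate is
$$w_j^+=w_j\big(1-(1+\lambda/\theta)\zeta_j\big). \tag{7}$$

> Set $x=\bar x=x^s$ and $X=I/2$, and build the models.
>
> **loop**
>
> 1. If $\|x-\bar x\|\ge\kappa/8$, set $\bar x\leftarrow x$ and rebuild the models.
> 2. Minimize $\rho$ over $\xi$, and set $w_j=\mu/c_j$.
> 3. If $X$ has more than $2m$ eigenvalues that are at least $3/4$, take a transfer step.
> 4. Otherwise, solve (6). If $\lambda\ge\theta$, set $(y,X)\leftarrow(y+p,X+D)$. If $\lambda<\theta$, STOP and return $y^+=y+p$ and $Sw^+$.

**Algorithm 1:** The method for (2) with fixed $d$ and $\mu$, started at $x^s$.

> Set $\mu=\epsilon/(400mL^2)$ and $d=d_0=4L+2$.
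>
> From $x^0$, apply Algorithm 1 to the infeasibility problem, obtaining $x^1$. If $v(x^1)>\epsilon/2$, STOP.
>
> **loop**
>
> 1. From $x^1$, apply Algorithm 1 to (2), obtaining $(x,\xi,u,\psi)$.
> 2. If $v(x)\le\epsilon$, STOP. Otherwise, set $d\leftarrow2d$.

**Algorithm 2:** The method for (1) with tolerance $\epsilon$, started at $x^0$.

**2.3. Definitions and preliminaries.** We begin with the points sought for the penalty problem.

**Definition 1.** *The pair $(y,w)$ is a $(\mu,\chi)$-point of (2) if $g(y)>0$, $w>0$, and*
$$\|\nabla f_0-G^Tw\|\le\mu,\qquad w_jg_j\le2\mu\ \text{ for all } j,\qquad \mathcal H+\frac{48}{\mu}G^TW^2G\succeq-\chi I.$$

On the central path, $w_j^2/\mu=w_j/g_j$. The last matrix is therefore the reduced Newton matrix of [2], with its barrier term multiplied by a constant. The definition is preserved when $f_0$, $w$, $\mu$, and $\chi$ are multiplied by a common positive factor.

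**Definition 2.** *The pair $(x,u)$ is an $\epsilon$-second-order point of (1) if $u\ge0$,*
$$v(x)\le\epsilon,\qquad \|\nabla f(x)-A(x)^Tu\|\le\epsilon,\qquad u_ir_i(x)\le\epsilon\ \text{ for all } i,$$
*and $p^TH(x,u)p\ge-\sqrt\epsilon\,\|p\|^2$ for every $p$ such that $\nabla r_i(x)^Tp=0$ whenever $r_i(x)\le\epsilon^{1/4}$.*

This is a quantitative form of the sequential second-order condition of [1]. For equality constraints, it gives the conditions used in [8] and [13]. We do not scale by the multipliers, since every feasible point is a Fritz John point once an equality has been split.

We will use one fact about self-concordant functions [15]. If $\|D\|_X\le1/2$, then $0\prec X+D\prec I$ and
$$b(X+D)\le b(X)+\langle\nabla b(X),D\rangle+\tfrac12\|D\|_X^2+\|D\|_X^3. \tag{8}$$
Note that
$$\nabla b(X)=(I-X)^{-1}-X^{-1},\qquad \nabla^2b(X)[D]=X^{-1}DX^{-1}+(I-X)^{-1}D(I-X)^{-1}.$$
In particular, $\|D\|\le\|D\|_X$.

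## 3. GLOBAL CONVERGENCE AND COMPLEXITY RESULTS

We first state our assumption. Lemmas 1–4 show that the merit function decreases, and Lemma 5 describes the output. Theorems 1 and 2 then treat Algorithms 1 and 2.

**Assumption 1.** *Let $\Omega=\{x: v(x)\le v(x^0)+1\}$. A constant $L\ge1$ is known such that, on every unit ball centered in $\Omega$, the functions $f$ and $r_i$ are twice continuously differentiable, their values, gradients, and Hessians have norm at most $L$, and their Hessians are $L$-Lipschitz.*

Such a constant exists if $\Omega$ is bounded and the Hessians are locally Lipschitz. This includes the test problems HS36 and HS37, on which the algorithm of [2] fails because the penalty problem is unbounded.

In Lemmas 1–5, we suppose that $\bar x\in\Omega$. Let $L_0$ and $L_j$ be the Lipschitz constants of $\nabla^2f$ and $\nabla^2g_j$ on the unit ball around $\bar x$. The scaling gives, on that ball,
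$$\|\nabla^2f\|\le1,\qquad 2d\sum_j\|B_j\|\le1,\qquad 2d\sum_j\|\nabla\hat g_j\|\le1,\qquad L_0+2d\sum_jL_j\le1. \tag{9}$$
From (3) and $\mu\le\kappa\le\sqrt\mu$, we obtain
$$\sigma\tau\le\alpha\mu,\qquad \sigma N\le\frac{\kappa^2}{64}\le\frac\mu{64},\qquad \delta\le\min\Big\{\alpha\sqrt{\kappa\mu},\frac\kappa{64}\Big\},\qquad \theta\le\mu^{7/4}. \tag{10}$$
Since $\theta^3\le\mu^5$, we also have
$$\delta^2\le\sqrt{\theta\mu},\qquad \sigma\tau\delta\le\alpha\theta. \tag{11}$$
Both kinds of step have $\|p\|\le\kappa/8$. Thus, every iterate, as well as the output, lies within $\kappa/4$ of the current center.

**Lemma 1.** *If $\|x-\bar x\|\le\kappa/4$, then*
$$d\sum_j|c_j(y,X)-g_j(y)|\le\mu/25,\qquad |\Phi(x,X)-\theta b(X)-\varphi(x)|\le\mu/4.$$

*Proof.* Let $t=\|x-\bar x\|$. We have $\operatorname{tr}X\le N$ and $\|X_{21}\|\le1$. By (9) and (10), the first sum is at most $t^3/6+\sigma N+2\sigma\tau\le\mu/25$. Similarly,
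$$|F-f_0|\le\kappa t^2/2+t^3/6+4\sigma N\le\mu/10.$$
These differences do not depend on $\xi$, so the second claim follows from the last observation in Section 2.1. □

**Lemma 2.** *Rebuilding the models decreases $\Phi$ by at least $\kappa^3/256$.*

*Proof.* At a rebuild, $t=\|x-\bar x\|\in[\kappa/8,\kappa/4]$. The proximal term is reset to zero, so $F$ increases by at most $L_0(t^3/6+\sigma Nt)-\kappa t^2/2$. Each $c_j$ changes by at most $L_j(t^3/6+\sigma Nt+\sigma\tau t^2)$. By (9) and (10), $\Phi$ increases by at most
$$-\frac{\kappa t^2}2+\frac{t^3}6+\sigma Nt+\sigma\tau t^2\le-\kappa t^2\Big(\frac12-\frac1{24}-\frac18-\alpha\Big)\le-\frac{\kappa t^2}4.$$
Since $t\ge\kappa/8$, the claim follows. □

The next lemma is the key to the analysis. It uses no bound on the singular values of the Jacobian.

**Lemma 3.** *A transfer step is well defined and decreases $\Phi$ by at least $\theta/4$.*

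*Proof.* Let $\hat z=z/\|z\|$, so that $X^+=X-\hat z\hat z^T/4$. By the choice of $z$,
$$\hat z^TX^{-1}\hat z\le4/3,\qquad \hat z^T(I-X)^{-1}\hat z\ge4.$$
Hence, $0\prec X^+\prec I$. The formula for the determinant of a rank-one update gives
$$b(X^+)-b(X)\le-\log(1-\tfrac13)-\log(1+1)=-\log\tfrac43. \tag{12}$$

The change in $X_{11}$ cancels the quadratic term of every model. With $a_j=\nabla\hat g_j(y)$, we therefore have the exact identities
$$\begin{aligned}F(y\pm p,X^+)-F(y,X)&=2\kappa\|q\|^2\pm\nabla\hat f(y)^Tp,\\ c_j(y\pm p,X^+)-c_j(y,X)&=\tau q_j\,a_j^Tp\pm\big(a_j^Tp-2\sigma\tau\,e_j^TX_{21}^+B_jp\big).\end{aligned}$$
Let $\beta_j=w_ja_j^Tp$ and $\ell_j=2\sigma\tau w_je_j^TX_{21}^+B_jp$. By (5), $\beta_j=4\kappa q_j/\tau$. Since $c_j=\mu/w_j$, the relative change in $c_j$ is
$$t_j^\pm=\frac{4\kappa q_j^2\pm(\beta_j-\ell_j)}{\mu}.$$
By (3), (9), (10), and $\|z\|^2=\sigma/2$,
$$\beta_j^2=\tfrac23\kappa\mu q_j^2,\qquad (4\kappa q_j^2)^2\le\tfrac18\kappa\mu q_j^2,\qquad \sum_j|\ell_j|\le2\alpha\mu\sqrt{\sigma/2}.$$
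As $q_j^2\le\mu/128$, these bounds give $|t_j^\pm|\le1/2$. Both trial points thus have $c>0$.

We now use $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, and average over the two signs. The average change in $-\mu\sum_j\log c_j$ is at most
$$-4\kappa\|q\|^2+\frac1\mu\sum_j\big[(4\kappa q_j^2)^2+2\beta_j^2+2\ell_j^2\big]\le-2\kappa\|q\|^2+4\alpha^2\mu\sigma.$$
The average change in $F$ is $2\kappa\|q\|^2$, and $\mu\sigma\le\theta$. Together with (12), this shows that the better sign changes $\rho$ by at most
$$\big(4\alpha^2-\log\tfrac43\big)\theta\le-\theta/4.$$
Finally, $\rho=\Phi$ before the step and $\Phi\le\rho$ after it. □

**Lemma 4.** *If $|s|_*\le\alpha$, then each $c_j$ changes by a relative amount of at most $2\alpha$, and*
$$\rho(y+p,X+D)-\rho(y,X)\le Q(s)+6\alpha^3\theta.$$
*Consequently, a Newton step with $\lambda\ge\theta$ decreases $\Phi$ by at least $\alpha^2\theta/4$.*

*Proof.* The change in $c_j$ is exactly $(Js)_j+k_j$, where
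$$k_j=\tfrac12p^TB_jp-2\sigma\tau\,e_j^TD_{21}B_jp.$$
We have $\|p\|\le\alpha\delta$ and $\|D\|\le\alpha$. By (9) and (11),
$$\sum_jw_j|k_j|\le\tfrac12\alpha^2\delta^2+2\alpha^2\sigma\tau\delta\le\alpha^2\sqrt{\theta\mu}.$$
The vector of relative changes is $\tilde\zeta=\zeta+Wk/\mu$, and
$$\|\zeta\|\le\alpha\sqrt{\theta/\mu},\qquad \|\tilde\zeta-\zeta\|\le\alpha^2\sqrt{\theta/\mu}.$$
Since $\theta\le\mu$, this proves the first claim.

Next, $-\log(1+t)\le-t+t^2/2+|t|^3$ for $|t|\le1/2$, so
$$-\mu\sum_j\log(1+\tilde\zeta_j)\le-w^TJs-w^Tk+\tfrac\mu2\|\zeta\|^2+3\alpha^3\theta.$$
By (9) and (11), $-w^Tk\le-\frac12\sum_jw_jp^TB_jp+2\alpha^3\theta$. The change in $F$ is its linear term plus $\frac12p^T\nabla^2\hat f\,p$. Adding these estimates to $\theta$ times (8) gives the bound on $\rho$.

If $\lambda\ge\theta$, then $Q(s)\le-\alpha^2\theta/2$, and the last claim follows from $6\alpha\le1/4$. □

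**Lemma 5.** *If Algorithm 1 stops, then $(y^+,w^+)$ is a $(\mu,5\kappa)$-point of the scaled problem (2).*

*Proof.* Since $\lambda<\theta$, formula (7) gives
$$|w_j^+-w_j|\le2\alpha\sqrt{\theta/\mu}\;w_j. \tag{13}$$
In particular, $0<w_j^+\le2d$. By (4) and (7), the stationarity conditions for (6) are
$$\nabla\hat f(y)-\hat G(y)^Tw^++2\sigma\tau\sum_jw_j^+B_jX_{12}e_j+\hat H(w)p+\frac{\lambda}{\delta^2}p=0, \tag{14}$$
$$\sigma K(y,w^+)+\theta\nabla b(X)+(\theta+\lambda)\nabla^2b(X)[D]=0. \tag{15}$$

*Feasibility and complementarity.* We have $c_j(y,X)=\mu/w_j\ge\mu/d$. Lemmas 1 and 4 show that
$$|g_j(y^+)-c_j(y,X)|\le(2\alpha+\tfrac1{25})\,c_j(y,X).$$
Thus, $g_j(y^+)>0$, and $w_j^+g_j(y^+)\le2\mu$ by (13).

*Stationarity.* The models are quadratic, so
$$\nabla\hat f(y^+)-\hat G(y^+)^Tw^+=\nabla\hat f(y)-\hat G(y)^Tw^++\hat H(w^+)p.$$
By (14), (13), (9), and (10), the norm of this vector is at most
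$$2\sigma\tau+2\alpha^2\delta\sqrt{\theta/\mu}+\alpha\theta/\delta\le4\alpha\mu.$$
Here we used $\delta\sqrt{\theta/\mu}=(\theta/\mu)^{3/2}\le\mu$. Removing the proximal term and passing to the true functions adds at most $\kappa^2/4+\kappa^2/32$. The total is less than $\mu$.

*Curvature.* Since $\|D\|_X\le\alpha$, we have
$$\nabla^2b(X)[D]\preceq\alpha\big(X^{-1}+(I-X)^{-1}\big).$$
Dividing (15) by $\theta=\sigma\kappa$ therefore gives
$$K(y,w^+)/\kappa\succeq(1-2\alpha)X^{-1}-(1+2\alpha)(I-X)^{-1}.$$
No transfer step was available, so $X$ has at least $N-2m=n+m$ eigenvalues below $3/4$. On the span of their eigenvectors, the right-hand side is at least
$$\tfrac43(1-2\alpha)-4(1+2\alpha)>-3.$$
Hence, $K(y,w^+)+3\kappa I$ has at least $n+m$ positive eigenvalues.

The trailing block of this matrix is $-\kappa I$. The inertia of a symmetric matrix is the sum of the inertias of a nonsingular diagonal block and its Schur complement. The Schur complement here has order $n+m$, so it is positive definite:
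$$\hat H(w^+)+3\kappa I+\frac{24}{\mu}\hat G(y)^T(W^+)^2\hat G(y)\succ0. \tag{16}$$

It remains to pass to the true functions. By (9) and (10),
$$\hat H(w^+)\preceq\mathcal H(y^+,w^+)+\tfrac54\kappa I,$$
$$\|W^+(\hat G(y)-G(y^+))\|\le\alpha\delta+\frac{\kappa^2}{32}\le\frac{\sqrt{\kappa\mu}}{30}.$$
Substituting into (16) and using $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ gives
$$\mathcal H(y^+,w^+)+\frac{48}\mu G(y^+)^T(W^+)^2G(y^+)\succeq-\Big(3+\frac54+\frac{48}{900}\Big)\kappa I\succeq-5\kappa I.\qquad\square$$

We now return to the unscaled $f$, $d$, and $\mu$. Let $\omega=2L$, or $\omega=0$ if $f\equiv0$, and let
$$\eta=\mu+m\mu\big(L+1+2\log(d/\mu)\big).$$
An *evaluation* means computing $f$, $r$, and their first two derivatives at one point.

**Theorem 1.** *Let Assumption 1 hold. Let $d\ge1$ and $\mu\le1/25$, and suppose that*
$$v(x^s)+(\omega+\eta)/d\le v(x^0)+1. \tag{17}$$
*Then Algorithm 1 returns a $(\mu,\sqrt\mu)$-point of (2) with $v(x)\le v(x^s)+(\omega+\eta)/d$. With $\Delta=\omega+\eta+d\,v(x^s)$, it uses*
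$$O\big(1+\Delta S\mu^{-7/4}+\Delta NS^2\mu^{-3/2}\big)\ \text{steps}\quad\text{and}\quad O\big(1+\Delta S^2\mu^{-3/2}\big)\ \text{evaluations}.$$
*The implied constants are absolute.*

*Proof.* On the balls of Assumption 1,
$$-m\mu L\le\varphi(x)-f(x)-d\,v(x)\le m\mu\big(1+2\log(d/\mu)\big). \tag{18}$$
To see this, write $\xi_i=\max\{0,-r_i(x)\}+t_i$ with $t_i>0$. The upper bound follows by taking $t_i=\mu/d$. The lower bound follows from $\log a\le a$ and $d\ge2\mu$.

The first center lies in $\Omega$ by (17). As long as the centers lie in $\Omega$, Lemmas 2–4 show that $\Phi$ does not increase. The only exception is the final step, which adds at most $6\alpha^3\theta$ in scaled units. Since $b(I/2)=0$ and $b\ge0$, Lemma 1 gives $\varphi(x)\le\varphi(x^s)+\mu$ at every iterate and at the output. By (18),
$$v(x)\le v(x^s)+(\omega+\eta)/d.$$
By (17), the next center also lies in $\Omega$. By induction, all of them do.

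Lemma 1 and (18) also show that the total decrease in the scaled merit function is at most $\Delta/S$. Thus, there are at most $1+4\Delta/(S\alpha^2\theta)$ steps and at most $256\Delta/(S\kappa^3)$ rebuilds. In terms of the unscaled $\mu$, we have $\kappa=\sqrt\mu/(5S)$, and (3) gives
$$1/\theta=O\big(S^2\mu^{-7/4}+NS^3\mu^{-3/2}\big).$$
This proves both counts. Multiplying the conclusion of Lemma 5 by $S$ gives a $(\mu,\sqrt\mu)$-point. □

Theorem 1 places no regularity condition on the constraints. If $d$ is fixed and $\mu\to0$, every limit of its outputs is a first-order point of (2). Under the exactness assumption of [2], and for large $d$, such a limit is a first-order point of (1). The main result does not need that assumption.

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon>0$ be below a threshold that depends only on $m$ and $L$. Then Algorithm 2 stops with a penalty parameter $\bar d\le2d_0/\epsilon$, and one of the following holds:*

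1. *The output $(x,u)$ is an $\epsilon$-second-order point of (1).*
2. *The output is a $(\mu,\sqrt\mu)$-point of the infeasibility problem, with $v(x)>\epsilon/2$ and $\mu=\epsilon/(400mL^2)$.*

*In total, the algorithm uses*
$$O\big(\bar d\,\epsilon^{-7/4}+n\,\bar d^{\,2}\epsilon^{-3/2}\big)\ \text{steps}\quad\text{and}\quad O\big(\bar d^{\,2}\epsilon^{-3/2}\big)\ \text{evaluations},$$
*with constants that depend only on $m$ and $L$. In particular, it never uses more than $O(n\epsilon^{-7/2})$ steps and $O(\epsilon^{-7/2})$ evaluations.*

*Proof.* Choose the threshold so that $\epsilon\le1$ and $\eta\le1$ for all $1\le d\le2d_0/\epsilon$. In the first call to Algorithm 1, we have $\omega=0$, $d=1$, and $x^s=x^0$. Thus, (17) holds and $\Delta\le1+mL$.

*Case 1:* $v(x^1)>\epsilon/2$. The algorithm stops, and Theorem 1 gives the second outcome and the counts.

*Case 2:* $v(x^1)\le\epsilon/2$. Consider a later call with $d_0\le d\le2d_0/\epsilon$. Condition (17) holds because $\epsilon/2+(2L+1)/d\le1$, and $\Delta\le2L+1+d_0$. The output satisfies $v(x)\le\epsilon/2+d_0/(2d)$. Hence,
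$$v(x)>\epsilon\quad\Longrightarrow\quad v(x)<d_0/d. \tag{19}$$
The parameter is therefore doubled only when $d<d_0/\epsilon$, and the algorithm stops with $\bar d\le2d_0/\epsilon$. The counts follow by summing those of Theorem 1 over the geometric sequence of penalty parameters.

We now verify Definition 2. The stopping test gives $v(x)\le\epsilon$. Definition 1 gives
$$\|\nabla f-A^Tu\|\le\mu,\qquad u_ir_i\le u_i(r_i+\xi_i)\le2\mu.$$
Let $p$ be as in Definition 2. If $r_i(x)>\epsilon^{1/4}$, then $u_i\le2\mu\epsilon^{-1/4}$. Applying the curvature condition of Definition 1 to the direction $(p,0)$ gives
$$p^TH(x,u)p\ge-\Big(\sqrt\mu+\frac{192mL^2\mu}{\sqrt\epsilon}\Big)\|p\|^2\ge-\sqrt\epsilon\,\|p\|^2.\qquad\square$$

The certificate in the second outcome is not vacuous. Some $\xi_i$ exceeds $\epsilon/(2m)\ge200\mu$, so $\psi_i\le1/100$ and $u_i\ge1-\mu-\psi_i>0.98$.

## 4. BEHAVIOR OF THE PENALTY PARAMETER UNDER AN ERROR BOUND

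The bounds in Theorem 2 are best when $\bar d$ does not grow as $\epsilon\to0$. We now give a sufficient condition. Let $\mathcal F$ be the feasible set of (1).

**Assumption 2.** *There are $\gamma>0$ and $\bar v>0$ such that $\operatorname{dist}(x,\mathcal F)\le\gamma v(x)$ whenever $v(x)\le\bar v$.*

When $\Omega$ is bounded, this follows from the Mangasarian-Fromovitz Constraint Qualification at all feasible points, stated with the equalities unsplit [17]. It also holds for the problem of minimizing a maximum of smooth functions in epigraph form, where the active gradients may be arbitrarily dependent.

**Theorem 3.** *Let the hypotheses of Theorem 2 and Assumption 2 hold. Then $\bar d$ is bounded by a constant that depends only on $m$, $L$, $\gamma$, and $\bar v$. Hence, Algorithm 2 uses $O(\epsilon^{-7/4}+n\epsilon^{-3/2})$ steps and $O(\epsilon^{-3/2})$ evaluations.*

*Proof.* By decreasing $\bar v$, we may assume that $\gamma\bar v\le1$. Suppose that a call with $d\ge\max\{d_0,d_0/\bar v\}$ ends with $v=v(x)>\epsilon$. By (19), $v<d_0/d\le\bar v$. Thus, there is a feasible $x'$ with $\|x'-x\|\le\gamma v\le1$.

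Definition 1 gives $|d-u_i-\psi_i|\le\mu$. Since $e^T\xi\ge v$,
$$u^Tr(x)=u^T(r(x)+\xi)-u^T\xi\le4m\mu-(d-\mu)v.$$
We also have $\|A(x)^Tu\|\le L+1$ and $u_i\le2d$. Taylor's theorem then gives
$$0\le u^Tr(x')\le4m\mu-(d-\mu)v+(L+1)\gamma v+mdL\gamma^2v^2.$$
Dividing by $v$, and using $v>400m\mu$ and $dv<d_0$, we obtain
$$d\le1+(L+1)\gamma+mL\gamma^2d_0.$$
The parameter is therefore doubled only while it is below a constant. The counts follow from Theorem 2. □

The order $\epsilon^{-3/2}$ for the evaluations cannot be improved in dimension-free form, since it is already necessary without constraints [3].

## 5. CONCLUSION

We have replaced the bounded-iterate and exactness assumptions of [2] by a smoothness assumption on the data. In return, both outcomes of the algorithm satisfy second-order conditions, and the total work is bounded explicitly. The gain comes from the transfer step, which follows negative curvature without correcting the constraints.

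Three limitations remain:

- We do not know whether the exponent $7/4$ for the number of steps can be lowered to $3/2$. For equality constraints under LICQ, it can [8].
- Assumption 2 generally fails for mathematical programs with equilibrium constraints. Theorem 2 still applies to them, but it gives the exponent $7/4$ only on runs in which the penalty parameter stays bounded.
- The analysis assumes exact eigenvalue and trust-region computations, and a step costs more than a standard Newton step. The method has not been tested numerically.
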